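# Limit Shapes for Mechanisms Certified by Revealed Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a designer who probes a game with $T$ random linear budgets on $k$ goods and accepts a mechanism when the Pareto gap of Snow and Krishnamurthy vanishes. We determine which mechanisms are accepted near a regular target. When the agents receive a common probe, the accepted set, magnified by $T^{1/(k+1)}$, converges almost surely to a deterministic convex body. An isoperimetric problem on the indifference surfaces gives its shape, and a universal percolation constant $\gamma_k\sim\sqrt{k/(2\pi e)}$ gives its size. For one agent, this is a sharp threshold, including the constant, for the power of Afriat's test against a small Slutsky asymmetry. When the agents receive independent probes, the radius drops to order $T^{-2/(k+1)}$, and acceptance follows an explicit Poisson law. Randomizing budgets separately across agents therefore squares the error in locating the mechanism.

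## 1 Introduction

We consider a designer who sets a mechanism, imposes a sequence of budgets, and observes equilibrium play without observing utilities. Snow and Krishnamurthy [17] score the mechanism by its *Pareto gap*, the slack needed to make Afriat's inequalities feasible for every agent. They read a zero gap as consistency with social optimality, and they search for a minimizer by stochastic approximation.

Their analysis holds the number $T$ of probes fixed. For finite $T$, however, the gap vanishes on a whole region of mechanisms, and no optimizer of the gap can tell these apart. This paper finds the size and shape of that region.

### 1.1 Main Result. Resolution of the Pareto Gap

Let $\phi$ be the mechanism parameter and $L_T(\phi)$ its gap. Call $\phi$ *certified* if $L_T(\phi)=0$.

**Meta-Assumption.**

i) Budgets are linear, with random coefficients, and mean equilibrium actions are observed exactly.

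ii) Mean actions are smooth in the budgets and the mechanism.

iii) At the target $\phi=0$ each agent acts as a regular utility maximizer. Every direction of departure from the target is detectable at first order.

**Meta-Theorem (Informal Statement of Results).** Near the target:

i) *(Common probes.)* The certified set is asymptotically the ball of radius $\gamma_kT^{-1/(k+1)}$ in an explicit norm. The constant $\gamma_k$ depends only on $k$ (Theorem 1).

ii) *(Independent probes.)* The certified set has radius of order $T^{-2/(k+1)}$. On that scale the certification probability tends to $e^{-\Lambda}$, with $\Lambda$ explicit (Theorem 2).

iii) *(Welfare.)* The worst certified mechanism has regret of order $T^{-2/(k+1)}$ in the first case, and at most of order $T^{-4/(k+1)}$ in the second (Corollary 1).

### 1.2 Motivation. Choosing the Probes

Both designs are natural. The river pollution experiment of [17] randomizes constraints shared by all agents, while its robust optimization experiment draws a separate budget for each agent.

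The two designs find violations differently. Under common probes, a violation near the target is a long cycle of nearly indifferent observations, and its appearance is a percolation phenomenon. Under independent probes, an agent sometimes faces almost the same budget twice while its opponents face very different ones. Two observations then suffice.

### 1.3 Context and Literature

**Cycles and Slutsky asymmetry.** Afriat [1] characterized finite rationalizable datasets. Shafer [15] related the length of revealed preference cycles to the asymmetry of the Slutsky matrix; inequality (7) below is a bound of his type. The closest work is that of Jerison and Jerison [11]. They connect the asymmetry to real income growth along smooth cycles and to the distance from rational demand; see also [2]. These results concern the cycles that exist when budgets can be chosen freely. We determine when a random sample contains one, and which measure of asymmetry governs this.

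**Power of revealed preference tests.** Following Bronars [6], power is usually measured against random behavior. Cherchye et al. [8] prove consistency of a permutation test with random behavior as the null. Crawford and Tian [10] show that, for fixed $T$, power against uniformly random choice vanishes as the number of goods grows. We know of no earlier sharp threshold against smooth alternatives that approach rationality, nor of a limit theorem for the certified set.

**Probabilistic and geometric tools.** Our parabolic rescaling resembles that of Calder and Smart [7] for convex hull peeling, although the limiting process is different. We analyze it by the subadditivity and block methods of first-passage percolation [4]. Lemma 4 adapts the duality for Mañé's critical value [9]. The Poisson law follows the pattern of Silverman and Brown [16].

**Organization.** Section 2 gives the model. Sections 3 and 4 state the two main results, and Section 5 evaluates them in an example. The main proofs are in the appendices and use no theorem of [17].

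## 2 Pareto Gap. Background and Preliminaries

### 2.1 Game Structure and Assumptions

There are $n$ agents with actions in $\mathbb R_+^k$, and $\phi\in\mathbb R^d$. A probe $\mathbf p=(p^1,\dots,p^n)$ restricts agent $i$ to actions with $p^i\cdot a^i\le1$. Let $x^i(\mathbf p,\phi)$ be the mean of agent $i$'s observed equilibrium strategy. Because budgets are linear, the gap depends on mixed strategies only through these means.

Let $Q\subset(0,\infty)^k$ be a compact box carrying a smooth positive density $\rho$. The probes $\mathbf p_1,\dots,\mathbf p_T$ are i.i.d., and the same probes are used for every mechanism. They are *common* if $p_t^1=\dots=p_t^n$ has density $\rho$. They are *independent* if the $p_t^i$ are independent, each with density $\rho$.

**Assumption 1 (Smooth Responses).** Near $Q^n\times\{0\}$, each $x^i$ is $C^\infty$, has positive entries, and satisfies $p^i\cdot x^i=1$.

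**Assumption 2 (Regular Target).** There are smooth functions $V^i$ and $\lambda^i>0$ near $Q$ such that
$$\nabla V^i(p^i)=-\lambda^i(p^i)\,x^i(\mathbf p,0),$$
and $\nabla^2V^i$ is positive definite on $(\nabla V^i)^\perp$.

Assumption 2 is Roy's identity for a regular demand with indirect utility $V^i$.

### 2.2 The Gap and Its Zero Set

Put $x_s^i=x^i(\mathbf p_s,\phi)$ and $g^i_{ts}=p_t^i\cdot x_s^i-1$. The Pareto gap of [17] is
$$L_T(\phi)=\inf\{e\ge0:\ \exists\,u_t^i\in\mathbb R,\ \lambda_t^i>0\ \text{ with }\ u_s^i-u_t^i\le\lambda_t^i(g^i_{ts}+e)\ \ \forall s,t,i\}.$$
For a small fixed $\phi_0>0$, the *certified set* is
$$\hat\Phi_T=\{\phi:\ |\phi|\le\phi_0,\ L_T(\phi)=0\}.$$
Agent $i$'s *graph* has an arc $s\to t$ when $g^i_{ts}<0$.

**Lemma 1.** $L_T(\phi)=0$ if and only if every agent's graph is acyclic.

*Proof.* If there is a cycle, then for small $e$ the inequalities force $u_s^i<u_t^i$ on each of its arcs, which is impossible.

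Conversely, number the vertices of an acyclic graph so that $g_{ts}<0$ implies $s>t$. Given $e>0$, set $M=1+1/e$, $u_t=-M^t$ and $\lambda_t=M^t/e$. For $s\le t$ we have $u_s-u_t\le\lambda_te$ and $g_{ts}\ge0$. For $s>t$ we have $u_s-u_t\le-\lambda_t$ and $g_{ts}\ge-1$. Thus every $e>0$ is feasible. ∎

### 2.3 Geometry of the Target

Fix an agent and omit its index. Let $\pi_p$ be the orthogonal projection onto $\nabla V(p)^\perp$. Let $S_p$ be the restriction of the quadratic form $\nabla^2V(p)/|\nabla V(p)|$ to this hyperplane. Define
$$\|h\|_p=|\nabla V(p)|\left(\frac{\sqrt{\det S_p}}{\rho(p)}\right)^{1/(k+1)}|S_p^{1/2}\pi_ph|,\qquad \alpha_\theta(\mathbf p)=-\lambda(p^i)\,D_\phi x^i(\mathbf p,0)\,\theta .$$
The first quantity measures the cost of moving along an indifference surface through sampled budgets. The second is the first-order effect of moving the mechanism in direction $\theta$. We write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$.

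## 3 Common Probes: A Deterministic Limit Shape

### 3.1 The Circulation Norm

Let $k\ge3$, and write $\alpha_\theta(p)$ for $\alpha_\theta(p,\dots,p)$. A *loop* of agent $i$ is a smooth immersed closed curve in the interior of $Q$ on which $V^i$ is constant. Set
$$N(\theta)=\max_i\ \sup_{\text{loops }\Gamma\text{ of }i}\ \frac{\oint_\Gamma\alpha^i_\theta\cdot dp}{\oint_\Gamma\|dp\|^i_p}.\tag{1}$$
Since loops can be reversed, $N$ is a seminorm. By Stokes' theorem, $N(\theta)>0$ whenever some $\alpha^i_\theta$ has nonzero curl along an indifference surface, that is, whenever $\theta$ breaks integrability at first order.

### 3.2 Main Result I. Sharp Threshold

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-A})$ for every $A$.

**Theorem 1.** For each $k\ge3$ there is a constant $\gamma_k\in(0,\infty)$ with the following property. Suppose that Assumptions 1 and 2 hold, probes are common, $N$ is a norm, and $\phi_0$ is sufficiently small. Then for every $\delta>0$, w.o.p.,
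$$\{N\le\gamma_k-\delta\}\ \subset\ T^{1/(k+1)}\,\hat\Phi_T\ \subset\ \{N\le\gamma_k+\delta\}.$$
In particular, the rescaled set converges almost surely to $\{N\le\gamma_k\}$ in Hausdorff distance. Moreover,
$$\gamma_k^2\ge\frac{k+1}{e\,(2\pi)^{(k-1)/(k+1)}},\qquad\text{and}\qquad\gamma_k\sim\sqrt{\frac{k}{2\pi e}}\quad\text{as }k\to\infty.\tag{2}$$

*Proof.* See Appendices A and B. ∎

*Remarks.*

i) *Power of Afriat's test.* Take one consumer and $\phi=\varepsilon\theta$. As $\varepsilon\to0$, the first strict cycle appears, in probability, after
$$(1+o(1))\left(\frac{\gamma_k}{\varepsilon N(\theta)}\right)^{k+1}$$
random budgets.

ii) *Shared constraints.* Suppose the agents control blocks of one vector $x\in\mathbb R_+^k$, subject to $p\cdot x\le1$, and play a normalized equilibrium [14]. Suppose the target mechanism makes $x$ the regular demand of a welfare-maximizing planner. The theorem then applies to the joint action, treated as one agent. This allows the target game to be strategically coupled.

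## 4 Independent Probes: A Poisson Limit

### 4.1 Main Result II. Squaring the Resolution

Let $n,k\ge2$, and let $P,P'$ be independent draws of the other agents' prices. Define
$$\Lambda(\theta)=\frac{\omega_{k-1}}{(k+1)2^{k+1}}\sum_{i=1}^n\int_Q\frac{\rho(p)^2}{\sqrt{\det S^i_p}}\ \mathbb E\left|\frac{(S^i_p)^{-1/2}\pi^i_p\big(\alpha^i_\theta(p,P)-\alpha^i_\theta(p,P')\big)}{|\nabla V^i(p)|}\right|^{k+1}dp .$$
We have $p\cdot\alpha^i_\theta=0$, and $\pi^i_p$ is injective on $p^\perp$. Hence $\Lambda(\theta)>0$ exactly when direction $\theta$ makes some agent respond, at first order, to the other agents' prices.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and probes are independent.

i) For every $\theta$, $\ \mathbb P\big(L_T(T^{-2/(k+1)}\theta)=0\big)\to e^{-\Lambda(\theta)}$.

ii) Suppose $\Lambda(\theta)>0$ for all $\theta\ne0$ and $\phi_0$ is sufficiently small. There is a constant $C$ such that, for every $M\ge1$,
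$$\{|\theta|\le1/M\}\subset T^{2/(k+1)}\hat\Phi_T\subset\{|\theta|\le M\}$$
with probability at least $1-CM^{-(k+1)}-C(\log T)/T$.

*Proof.* See Appendix C. ∎

### 4.2 Welfare of Certified Mechanisms

**Corollary 1.** Let $\mathcal R\ge0$ be a $C^2$ welfare regret with $\mathcal R(0)=0$ and Hessian $H$ at $0$. Under the hypotheses of Theorem 1, almost surely,
$$T^{2/(k+1)}\sup_{\hat\Phi_T}\mathcal R\ \longrightarrow\ \frac{\gamma_k^2}{2}\max_{N(\theta)\le1}\theta^\top H\theta .$$
Under those of Theorem 2(ii), $\sup_{\hat\Phi_T}\mathcal R=O_{\mathbb P}(T^{-4/(k+1)})$.

*Proof.* Insert $\mathcal R(\phi)=\frac12\phi^\top H\phi+o(|\phi|^2)$ into the two pairs of inclusions. ∎

## 5 Example: A Budget-Balanced Transfer

Take two agents and three goods. Let $A\xi=(\xi_2-\xi_3,\ \xi_3-\xi_1,\ \xi_1-\xi_2)$, and give the agents utilities
$$f^i_\phi(a)=\big(\tfrac13\mathbf 1-\phi A\log a^j\big)\cdot\log a^i,\qquad\{i,j\}=\{1,2\}.$$
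Since $A$ is antisymmetric, the transfers cancel in $f^1_\phi+f^2_\phi$, and $\phi=0$ implements the true social optimum.

Let $\xi^i=\log p^i$ be uniform on $[0,1]^3$. On the equilibrium branch through $\phi=0$, agent $i$'s budget shares are $\frac13\mathbf 1+\phi A\xi^j+O(\phi^2)$. We may take $V^i=-\frac13\mathbf 1\cdot\xi^i$.

**Common probes.** In log prices, the indifference surfaces are plane sections of the cube, and $\|dp\|_p=3^{-7/8}|d\xi|$ along them. The circulation around a loop is, up to sign, $2\sqrt3\,\theta$ times its signed area. Thus (1) maximizes area over perimeter, and convex regions suffice.

Take the Minkowski average of such a region and its reflection through the center of the cube. This preserves perimeter and, by Brunn–Minkowski, does not decrease area. The central hexagon is therefore the best section. Its Cheeger constant [12] is
$$\mathfrak h=\frac{3\sqrt2+\sqrt{3\sqrt3\,\pi}}{3\sqrt3/2}\approx3.188 .$$
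Hence $N(\theta)=2\cdot3^{11/8}|\theta|/\mathfrak h\approx2.84|\theta|$.

**Independent probes.** Here $\mathbb E|A(\xi-\xi')|^4=9/5$, so
$$\Lambda(\theta)=\frac{27\sqrt3\,\pi}{32}\cdot\frac95\,\theta^4\approx8.26\,\theta^4 .$$

By (2), $\gamma_3\ge0.766$. The leading-order formulas thus call for more than $500{,}000$ common probes to reject $\phi=0.01$. They call for about $6{,}000$ independent probes to reject it with probability $0.95$.

## 6 Conclusion

A zero Pareto gap locates a regular target to within order $T^{-1/(k+1)}$ under common probes, with a deterministic convex limit shape. Under independent probes it does so to within order $T^{-2/(k+1)}$, with a Poisson acceptance law. The results are local and assume exact mean actions. We do not know a closed form for $\gamma_k$, or the limit laws under sampling noise.

# Appendix

Appendix A constructs $\gamma_k$. Appendices B and C prove Theorems 1 and 2. Positive constants $c,C$ may change from line to line.

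## A Chains in a Poisson Process

Put $m=k-1$, and let $\Pi$ be a unit Poisson process on $\mathbb R^m\times\mathbb R$. We call the last coordinate *height*. A step from $(y,z)$ to $(y',z')$ has *slack*
$$z'-z-\tfrac12|y'-y|^2 .$$
An *$\eta$-chain* is a finite sequence of distinct points whose steps have slack at least $\eta$ and whose interior points belong to $\Pi$. Write $u\leadsto_\eta u'$ if one leads from $u$ to $u'$.

We use two standard facts.

- *Mecke's formula* [13]. The expected sum over tuples of distinct points of $\Pi$ equals the integral over tuples of the expectation with those points added.
- *The BK inequality* [5]. Increasing events are witnessed by pairwise disjoint finite subsets of $\Pi$ with probability at most the product of their probabilities. This form follows from the one for bounded regions by monotone convergence.

**Lemma 2.** There is $\gamma=\gamma_k$ satisfying (2) such that, for each $\delta\in(0,\gamma)$, there are $\eta,c,C>0$ with the following properties.

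a) If $z\ge(\gamma+\delta)|y|$, then $\mathbb P(0\not\leadsto_\eta(y,z))\le Ce^{-cz}$.

b) For $t>0$, the probability that some $(y,z)\in\Pi$ satisfies both $0\leadsto_{-\eta}(y,z)$ and $z\le(\gamma-\delta)|y|-t$ is at most $Ce^{-ct}$.

*Proof.* **Step 1: The speed.** For $\eta\ge0$, consider the origin together with the points of $\Pi$ of height at most $z$ reached from it by $\eta$-chains. Let $M_\eta(z)$ be their largest first coordinate. For $\eta=0$, let $Y(z)$ be their largest $|y|$.

Choose $b$ so that $\int_{z\ge|y|^2/2}e^{|y|-bz}\,dy\,dz\le\frac12$. Summing over chains with Mecke's formula shows that these sets are finite and that
$$\mathbb Ee^{Y(z)}\le2e^{bz}.\tag{3}$$

A step available from $(y,z)$ is also available from $(y,z')$ when $z'\le z$. We may therefore restart from a maximizer at height $z$, using the independent points above that height. So $\mathbb EM_0$ is superadditive, and
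$$v:=\lim_{z\to\infty}\frac{\mathbb EM_0(z)}z=\sup_{z>0}\frac{\mathbb EM_0(z)}z\in(0,b].$$
Set $\gamma=1/v$.

Restarting also shows that $M_0(jL)$ dominates a sum of $j$ independent copies of $M_0(L)$. By the law of large numbers, $\mathbb E(v-M_0(z)/z)_+\to0$. Since $\mathbb EM_0(z)\le vz$, it follows that $M_0(z)/z\to v$ in $L^1$. Rotational invariance and a finite net of directions then give $Y(z)/z\to v$ in probability.

**Step 2: Proof of (a).** Almost surely $M_\eta(L)\uparrow M_0(L)$ as $\eta\downarrow0$. So we can choose $L$ and $0<\eta\le1$ with
$$\mu:=\mathbb EM_\eta(L)>L/(\gamma+\delta).$$
The horizontal position of the maximizer has mean $\mu e_1$ by symmetry, and it has an exponential moment by (3).

Rotate so that $y=|y|e_1$, and restart $j=\lfloor|y|/\mu\rfloor$ times. This uses height $jL\le(1-\epsilon)z$ for a fixed $\epsilon>0$. For each $\epsilon'>0$, Chernoff's bound puts the resulting position within $\epsilon'z+\mu$ of $y$, except with probability $Ce^{-cz}$.

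To finish the chain, place $J=\lceil\epsilon'z+\mu\rceil$ unit balls with equally spaced centers on the remaining horizontal segment, the last centered at $y$. Repeatedly go up by $6$ and then take the first point of $\Pi$ over the next ball. Each step has horizontal length at most $3$, and hence slack at least $1$. Including the final step to the target, the height needed is $6(J+1)$ plus a sum of $J$ i.i.d. exponential variables. For small $\epsilon'$, this is at most $\epsilon z$ except with probability $Ce^{-cz}$.

**Step 3: Fast chains are exponentially unlikely.** Fix $\epsilon>0$. Divide space into slabs $iL<z\le(i+1)L$, and divide $\mathbb R^m$ into cubes $L(a+[0,1)^m)$, $a\in\mathbb Z^m$.

Consider the $0$-chains that consist of points of $\Pi$ in slab $i$ and start over cube $a$. Let $\xi_{i,a}$ be the largest horizontal distance between the ends of such a chain, or zero if there is none. Put $\zeta_{i,a}=(\xi_{i,a}/L-v-\epsilon)_+$. We claim that, for every fixed $K$,
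$$\mathbb Ee^{K\zeta_{0,0}}\to1\qquad\text{as }L\to\infty.\tag{4}$$

Split the cube into a bounded number of subcubes of diameter at most $\epsilon'L$. Place a source below the center of each, at height $-2\gamma\epsilon'L$. By (a) and Mecke's formula, with probability tending to one every source reaches all points of $\Pi$ over its subcube in slab $0$. Applying Step 1 to the sources gives $\xi_{0,0}\le(v+4\epsilon')L$ with probability tending to one. So $\zeta_{0,0}\to0$ in probability. Mecke's formula and (3) also give $\mathbb P(\xi_{0,0}\ge tL)\le2L^ke^{(b-t)L}$. This supplies uniform integrability and proves (4).

Now take a $0$-chain from the origin to a point $(y,z)\in\Pi$ with $z\le jL$. Let $a_i$ be the cube of its first point in slab $i$, with $a_{-1}=0$ and $a_i=a_{i-1}$ if the slab is skipped. At most $j$ steps enter a new slab. By Cauchy–Schwarz, their total horizontal length is at most $j\sqrt{2L}$, which is at most $\epsilon jL$ for large $L$. With $Z=\sum_{i<j}\zeta_{i,a_i}$ and $C_1=v+2\epsilon+\sqrt m$, we obtain
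$$|y|/L\le Z+(v+2\epsilon)j,\qquad\sum_{i<j}|a_i-a_{i-1}|\le Z+C_1j .$$
If $|y|\ge(v+3\epsilon)jL$, it follows that
$$K(Z-\epsilon j)+Z+C_1j-\sum_{i<j}|a_i-a_{i-1}|\ge0 .$$
Exponentiate, sum over all sequences $(a_i)$, and use independence of the slabs:
$$\mathbb P\big(Y(jL)\ge(v+3\epsilon)jL\big)\le\Big[e^{C_1-K\epsilon}\;\mathbb Ee^{(K+1)\zeta_{0,0}}\sum_{a\in\mathbb Z^m}e^{-|a|}\Big]^j .$$
Choose first $K$ and then $L$ so that the bracket is below $\frac12$. Since $\epsilon$ was arbitrary and $Y$ is monotone, for each $v'>v$ we have
$$\mathbb P(Y(z)\ge v'z)\le Ce^{-cz}.\tag{5}$$

**Step 4: Proof of (b).** For $\beta>0$, the weight $w(y,z)=e^{\beta((\gamma-\delta)|y|-z)}$ is submultiplicative. We first show that, for small $\beta$,
$$\chi:=\int w(u)\,\mathbb P(0\leadsto_0u)\,du<\infty .$$
Put $z^*=(\gamma-\delta/2)|y|$. The weight itself is integrable on $\{z\ge z^*\}$. If $0\le z<z^*$, a chain to $(y,z)$ forces $Y(z^*)\ge|y|-\sqrt{2z^*}$. By (5), this has probability at most $Ce^{-c|y|}$. Negative heights cannot be reached. So $\chi<\infty$ when $\beta\gamma<c$.

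Let $\iota_\eta$ be the integral of $w$ over steps with slack in $[-\eta,0)$. Then $\iota_\eta\to0$ as $\eta\to0$.

A $(-\eta)$-chain with $l$ such steps splits into $l+1$ disjoint, possibly trivial, $0$-chains. Apply Mecke's formula to their endpoints and the BK inequality to their interiors. This gives
$$\mathbb E\sum_{u\in\Pi:\ 0\leadsto_{-\eta}u}w(u)\le\sum_{l\ge0}(1+\chi)^{l+1}\iota_\eta^{\,l},$$
which is finite for small $\eta$. Markov's inequality proves (b). Decreasing $\eta$ preserves (a).

**Step 5: Proof of (2).** For $s,b>0$,
$$\int_{z\ge|y|^2/2}e^{sy_1-bz}\,dy\,dz=b^{-1}(2\pi/b)^{m/2}e^{s^2/(2b)} .$$
If this is below one, summing over chains gives $\mathbb Ee^{sM_0(z)}\le Ce^{bz}$, so $\gamma\ge s/b$. Take $b=e(2\pi)^{m/(m+2)}$ and let $s^2\uparrow(m+2)b$. This yields the lower bound in (2).

For an upper bound, let $B\subset\mathbb R^{m-1}$ be the centered ball of volume one, and let $a$ be its radius. At each step go up by $\frac12((a+\frac12)^2+a^2)$, and then take the first point whose horizontal displacement lies in $[a-\frac12,a+\frac12]\times B$. These steps are i.i.d., with mean displacement $ae_1$ and mean additional height $1$. Hence
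$$\gamma\le a+\tfrac12+\tfrac9{8a}.$$
Stirling's formula gives $a\sim\sqrt{k/(2\pi e)}$, which matches the lower bound. ∎

## B Proof of Theorem 1

### B.1 Notation and Elementary Estimates

Write
$$\gamma=\gamma_k,\qquad r=T^{-1/(k+1)},\qquad R=\log^2T,\qquad\sigma=r\sqrt{\log T}.$$
The symbol $\tilde O$ hides powers of $\log T$. We treat one agent at a time.

Replacing $V$ by $e^{CV}$ changes neither (1) nor $\Lambda$, so we may assume that $V$ is strongly convex near $Q$. Put
$$F_\phi=-\lambda\,x(\cdot,\phi)=\nabla V+\alpha_\phi+O(|\phi|^2).$$
There is an arc from probe $p$ to probe $q$ exactly when $F_\phi(p)\cdot(q-p)>0$.

The field $E=F_\phi-\nabla V$ has $C^1$ norm $O(|\phi|)$. Along an arc with $h=q-p$, strong convexity gives
$$V(q)-V(p)>c|h|^2-E(p)\cdot h.\tag{6}$$
Sum (6) around a cycle with $l$ arcs and total length $s$. Since the steps sum to zero, we may subtract from $E$ its value at one vertex. We get $0>cs^2/l-C|\phi|s^2$, so
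$$l\,|\phi|\ge c.\tag{7}$$

Two occupancy estimates hold w.o.p.

**(O1)** Every set $\{u:|u-u_0|\le\sigma,\ |e\cdot(u-u_0)|\le\sigma^2\}$ contains a probe, for $|e|=1$ and $u_0$ in a fixed compact subset of $\operatorname{int}Q$. Indeed, the corresponding sets of half the size have probability at least $c\sigma^{k+1}\ge cR/T$. Take a union bound over a $\sigma^3$-net of pairs $(u_0,e)$.

**(O2)** For fixed $C$ and every probe $p$, the set $\{u:|u-p|\le Rr,\ |V(u)-V(p)|\le CRr^2\}$ contains at most $R^{k+1}$ probes. The expected count is $O(R^k)$, so Chernoff's bound applies.

### B.2 Comparison with Poisson Chains

Let $D_\phi(p,q)=V(q)-V(p)+\alpha_\phi(p)\cdot(q-p)$.

**Lemma 3.** Fix $K,\delta>0$. W.o.p. the following hold for all $|\phi|\le r\log T$ and all probes $p,q$ with $|q-p|\le KRr$.

a) If $B(p,R^2r)\subset Q$ and
$$\gamma r\|q-p\|_p+\delta Rr^2\le D_\phi(p,q)\le R^{7/4}r^2,$$
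then a directed path leads from $p$ to $q$.

b) If a directed path inside $B(p,R^2r)$ leads from $p$ to $q$, then
$$D_\phi(p,q)\ge\gamma r\|q-p\|_p-\delta Rr^2 .$$

*Proof.* Condition on $p$, and for (a) also on $q$. Fix $\phi'$ in an $r^2$-net of the parameter ball. We treat all $\phi$ within $r^2$ of $\phi'$ at once.

For a constant $s$ near $1$, set $\ell=sr(\sqrt{\det S_p}/\rho(p))^{1/(k+1)}$. On $B(p,R^2r)$ use the coordinates
$$y(u)=\frac{S_p^{1/2}\pi_p(u-p)}{\ell},\qquad z(u)=\frac{D_{\phi'}(p,u)}{|\nabla V(p)|\,\ell^2}.$$
This map is injective, because $z$ increases in the direction $\nabla V(p)$. Its Jacobian is $(1+o(1))\,T\rho(p)\,s^{-(k+1)}$.

The remaining probes therefore have intensity $(1+o(1))s^{k+1}$ on the image of $Q\cap B(p,R^2r)$. Compare their number with a Poisson variable of mean slightly below or above $T$. Except with probability $e^{-cT}$, we can couple their images to contain $\Pi$ on this region if $s>1$, and to be contained in $\Pi$ if $s<1$.

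Next we compare arcs with steps. For $u$ and $u+h$ in the ball, let $\Delta$ denote the increment between them. Taylor expansion gives
$$F_\phi(u)\cdot h=\Delta D_{\phi'}-\tfrac12h^\top\nabla^2V(p)h+\tilde O(r^3),\qquad|h-\pi_ph|\le C|\Delta D_{\phi'}|+\tilde O(r^2).\tag{8}$$
Let $\varsigma=\Delta z-\frac12|\Delta y|^2$ be the slack. Since $|\Delta y|=\tilde O(1)$,
$$\frac{F_\phi(u)\cdot h}{|\nabla V(p)|\ell^2}=\varsigma+\tilde O(r)(1+|\varsigma|).$$
So for fixed $\eta>0$ and large $T$, slack at least $\eta$ implies an arc, and an arc implies slack at least $-\eta$.

The coordinates $(y,z)$ of $q$ satisfy $|y|\le CR$ and
$$|\nabla V(p)|\ell^2|y|=sr\|q-p\|_p,\qquad|\nabla V(p)|\ell^2z=D_\phi(p,q)+\tilde O(r^3).$$

For (a), take $s>1$ close to $1$. The hypothesis gives $z\ge(\gamma+\delta')|y|$ for a fixed $\delta'>0$, and $cR\le z\le CR^{7/4}$. Lemma 2(a) provides an $\eta$-chain except with probability $Ce^{-cR}$. This chain has heights in $[0,z]$ and at most $z/\eta$ steps. Its horizontal length is thus at most $z\sqrt{2/\eta}=o(R^2)$. It stays in the image of the ball, and so it gives a directed path.

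For (b), take $s<1$ close to $1$. A violation gives a $(-\eta)$-chain to a point of $\Pi$ with $z\le(\gamma-\delta')|y|-cR$. By Lemma 2(b), this has probability at most $Ce^{-cR}$.

There are polynomially many choices of $\phi'$ and of the probe indices, so a union bound completes the proof. ∎

### B.3 Duality

**Lemma 4.** If $\kappa>N(\theta)$, then for each agent there is a smooth function $\psi$ with
$$|(\alpha_\theta-\nabla\psi)(p)\cdot h|\le\kappa\|h\|_p\qquad\text{for all }p\in Q,\ h\perp\nabla V(p).$$

*Proof.* It suffices to obtain this inequality, with a constant below $\kappa$, on each level set $\Sigma=Q\cap\{V=t\}$. It then persists on nearby levels. Finitely many such functions can be combined as $\sum_j\vartheta_j(V)\psi_j$, with $(\vartheta_j)$ a partition of unity, because the factors $\vartheta_j(V)$ have zero tangential derivative.

All components of $\nabla V$ are negative. The two extreme level sets are therefore single corners of $Q$, where a linear $\psi$ works.

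Consider any other level. On each component of $\Sigma^\circ=\Sigma\cap\operatorname{int}Q$, fix a base point $o$ and define
$$\chi(p)=\sup\int\big(\alpha_\theta\cdot du-N(\theta)\|du\|_u\big),$$
where the supremum is over piecewise smooth paths in $\Sigma^\circ$ from $o$ to $p$. Since $\dim\Sigma^\circ\ge2$, closed piecewise smooth paths can be approximated by immersed loops, so their integrals are at most zero. Appending a fixed return path shows that $\chi$ is finite.

For any path from $p$ to $q$, concatenation in both directions gives
$$\Big|\chi(q)-\chi(p)-\int\alpha_\theta\cdot du\Big|\le N(\theta)\int\|du\|_u .$$
Thus $\chi$ is locally Lipschitz and satisfies the desired inequality almost everywhere on $\Sigma^\circ$, with constant $N(\theta)$.

It remains to smooth $\chi$ up to the boundary. At a point of $\partial Q$ other than the two extreme corners, $\nabla V\cdot h$ takes both signs on the open cone of inward directions. So this cone contains a vector tangent to the level surface. A partition of unity gives a smooth tangent field pointing strictly inward along $\Sigma\cap\partial Q$. Let $\Psi_s$ be its flow.

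For small $s>0$, the function $\chi\circ\Psi_s$ is defined on a neighborhood of $\Sigma$ in the level surface. It satisfies the inequality almost everywhere with constant $N(\theta)+o(1)$. The surface is a graph over the first $k-1$ coordinates. Mollify in these coordinates and extend smoothly to obtain $\psi$. ∎

### B.4 The Inner Inclusion

We may assume $\delta<\gamma$. Let $\phi=r\theta$ with $N(\theta)\le\gamma-\delta$, and put $\kappa=\gamma-\delta/2$. These $\theta$ form a compact set, so the function $\psi$ of Lemma 4 can be taken from a fixed finite list. Put $W=V+r\psi$.

Suppose the graph has a cycle, and let $p$ maximize $W$ on it. Follow the cycle from $p$. Let $q=p+h$ be any vertex reached without leaving $B(p,3Rr)$, and write $D=D_\phi(p,q)$. Lemma 3(b), with a small tolerance $\delta'$, gives
$$\gamma r\|h\|_p\le D+\delta'Rr^2.\tag{9}$$
Lemma 4 and the second estimate in (8) give
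$$0\ge W(q)-W(p)\ge D-\kappa r\|h\|_p-Cr|D|-\tilde O(r^3).$$
Since $\kappa<\gamma$, these inequalities imply $|D|\le C\delta'Rr^2$, with $C$ independent of $\delta'$. By (9) and (8), it follows that $|h|\le C\delta'Rr+\tilde O(r^2)$. For small $\delta'$ we conclude that
$$|q-p|\le Rr,\qquad|V(q)-V(p)|\le CRr^2,\qquad W(q)\ge W(p)-CRr^2.\tag{10}$$

An arc from such a $q$ to a point outside $B(p,3Rr)$ has length at least $2Rr$. By (6), it would raise $W$ by at least $cR^2r^2$, taking it above $W(p)$. Hence the whole cycle satisfies (10).

By (O2), the cycle has at most $R^{k+1}$ vertices. By (7), it has at least $c/r$. This is a contradiction for large $T$, and Lemma 1 gives $L_T(\phi)=0$.

### B.5 The Outer Inclusion

Fix $\epsilon\in(0,1)$. By compactness of the unit sphere, there is a finite list of agents and loops such that, for every $\phi$, one of them attains a ratio $\bar a\ge(1-\epsilon)N(\phi)$ in (1).

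Parametrize this loop so that $\|\dot\Gamma\|_\Gamma=1$. We lift it slightly off its level set to spread the circulation evenly:
$$b(\tau)=\int_0^\tau\big(\bar a-\alpha_\phi(\Gamma)\cdot\dot\Gamma\big),\qquad\Gamma_\phi=\Gamma+b\,\frac{\nabla V(\Gamma)}{|\nabla V(\Gamma)|^2}.$$
The function $b$ is periodic and is $O(|\phi|)$ in $C^2$. So $\Gamma_\phi$ is closed, and Taylor expansion gives
$$F_\phi(\Gamma_\phi)\cdot\dot\Gamma_\phi=\bar a+O(|\phi|^2).\tag{11}$$
Mark points $u_j$ around $\Gamma_\phi$ at equal parameter spacing $\Delta$. By (O1), choose probes $q_j$ with
$$|q_j-u_j|\le\sigma,\qquad|F_\phi(u_j)\cdot(q_j-u_j)|\le C\sigma^2 .$$

**Case 1: $r\log T\le|\phi|\le\phi_0$.** Use $\epsilon=\frac12$ and $\Delta\in[\sigma,2\sigma]$. For sufficiently small $\phi_0$, independent of $\delta$, equation (11) gives
$$F_\phi(q_j)\cdot(q_{j+1}-q_j)\ge c|\phi|\sigma-C\sigma^2>0 .$$
The $q_j$ form a closed directed walk.

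**Case 2: $|\phi|\le r\log T$ and $N(\phi)\ge(\gamma+\delta)r$.** Choose $\epsilon$ so that $\bar a\ge(\gamma+\delta/2)r$, and take $\Delta\in[Rr,2Rr]$. Within distance $CRr$ of $q_j$, the gradient of $D_\phi(q_j,\cdot)$ is $F_\phi+\tilde O(r^2)$. Integrate it from $q_j$ to $u_j$, along $\Gamma_\phi$ to $u_{j+1}$, and then to $q_{j+1}$. We obtain
$$D_\phi(q_j,q_{j+1})=\bar a\Delta+O(\sigma^2),\qquad\text{while}\qquad\|q_{j+1}-q_j\|_{q_j}=(1+o(1))\Delta .$$
Here $\sigma^2=o(Rr^2)$ and $\bar a\Delta\le CR^{3/2}r^2$. Lemma 3(a), with tolerance $\delta/4$, joins each $q_j$ to $q_{j+1}$ by a directed path. Again there is a closed directed walk.

In both cases Lemma 1 gives $L_T(\phi)>0$. All the events used hold simultaneously in $\phi$, which proves the two inclusions. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

## C Proof of Theorem 2

Put $\varepsilon=T^{-2/(k+1)}$, and again take each $V^i$ strongly convex.

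**Step 1: Counting cycles.** Fix an agent and let $|\phi|\le s$, with $s$ small. For a suitable constant $C_0$, an arc between own prices $p$ and $p+h$ implies
$$w(p,h):=\nabla V(p)\cdot h+C_0s|h|>0,$$
whatever the other agents' prices. Strong convexity gives $V(p+h)-V(p)\ge w+c|h|^2-Cs^2$. Around an $l$-cycle, therefore,
$$\sum\big(w+c|h|^2\big)\le Cls^2.\tag{12}$$
Integrating first in the direction $\nabla V(p)$ and then tangentially, we find
$$\int\mathbf 1_{\{w>0\}}\,e^{-(w+c|h|^2)/s^2}\,dh\le Cs^{k+1}.$$
Drop the last term of (12), apply the exponential Markov inequality, and integrate the vertices in turn. Given its first probe, an $l$-tuple is a cycle for some $|\phi|\le s$ with probability at most
$$C^ls^{(k+1)(l-1)}.\tag{13}$$

For $s=O(\varepsilon)$, the expected number of such cycles of length at least three is at most $\sum_{l\ge3}C^lT^{2-l}=O(1/T)$. For $s=\varepsilon/M$, the expected number of two-cycles is $O(M^{-(k+1)})$. This proves the inner inclusion in (ii).

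**Step 2: The probability of a two-cycle.** Let $\phi=s\theta$ with $\theta$ bounded. Write the two probes as $(p,P)$ and $(q,P')$, where
$$q=p+su+s^2\zeta\,\frac{\nabla V(p)}{|\nabla V(p)|},\qquad u\perp\nabla V(p).$$
By (12), a two-cycle forces $u$ and $\zeta$ to be bounded. Set $b=\pi_p\alpha_\theta(p,P)/|\nabla V(p)|$, and define $b'$ in the same way using $P'$. After division by $s^2|\nabla V(p)|$, the two arc conditions become
$$\zeta+b\cdot u+O(s)>0,\qquad\zeta+u^\top S_pu+b'\cdot u+O(s)<0.\tag{14}$$
Completing the square, the limiting region in $(u,\zeta)$ has volume
$$\int\big((b-b')\cdot u-u^\top S_pu\big)_+\,du=\frac{2\omega_{k-1}}{(k+1)\sqrt{\det S_p}}\left(\frac{|S_p^{-1/2}(b-b')|}{2}\right)^{k+1}.$$
Also $dq=s^{k+1}\,du\,d\zeta$. Take $s=\varepsilon$, so that $\binom T2s^{k+1}\to\frac12$. By dominated convergence, the expected number of two-cycles, summed over agents, tends to $\Lambda(\theta)$.

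**Step 3: Poisson approximation.** For an unordered pair $e$ of probes, let $I_e$ indicate that it is a two-cycle for some agent. The necessary conditions in Step 1 involve only that agent's own prices. By independence, a pair is a two-cycle for two different agents with probability $O(T^{-4})$. Hence $\sum_e\mathbb EI_e\to\Lambda(\theta)$.

Each $I_e$ is independent of the family of indicators of pairs disjoint from $e$. The Chen–Stein bound [3] therefore gives
$$\Big|\mathbb P\Big(\sum_eI_e=0\Big)-e^{-\sum_e\mathbb EI_e}\Big|\le\sum_{e\cap f\ne\emptyset}\mathbb EI_e\,\mathbb EI_f+\sum_{|e\cap f|=1}\mathbb E[I_eI_f].$$
Conditioning on a shared probe and using (13), the right side is $O(T^3\cdot T^{-4})$. Longer cycles are negligible by Step 1, so Lemma 1 proves (i).

**Step 4: The outer inclusion.** Let $1\le|\theta|\le2$. Since $\Lambda(\theta)>0$, the limiting inequalities in (14) hold strictly for some agent and some $(p,P,P',u,\zeta)$ with interior prices. They continue to hold on a neighborhood of this configuration, for all parameters in a neighborhood $U$ of $\theta$ and all small $s$.

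Let $Z$ count the ordered pairs of probes whose configuration lies in that neighborhood. If $Z>0$, every $\phi\in sU$ has positive gap. We have $\mathbb EZ\ge cT^2s^{k+1}$, and (13) gives
$$\operatorname{Var}Z\le C\big(T^2s^{k+1}+T^3s^{2k+2}\big).$$
By Chebyshev's inequality,
$$\mathbb P(Z=0)\le\frac{C}{T^2s^{k+1}}+\frac CT .$$
Cover the annulus $\{1\le|\theta|\le2\}$ by finitely many sets $U$. Then sum over the $O(\log T)$ scales $s=2^jM\varepsilon\le\phi_0$, $j\ge0$. Except with probability $CM^{-(k+1)}+C(\log T)/T$, no mechanism with $M\varepsilon\le|\phi|\le\phi_0$ is certified. ∎
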